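\documentclass[11pt,DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\bool}{\mathrm{bool}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dm}{\mathord{\Diamond}}
\newcommand{\ro}{\mathord{\boxplus}}
\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}
\newcommand{\Ks}{\mathrm{K}^{\#}}

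\title{The Largest Logic Inside ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We determine the largest logic captured by ReLU graph neural networks (GNNs) with sum aggregation. Of a logic we ask only that it be closed under relativisation: each of its queries can also be evaluated on the subgraph induced by a set of marked nodes. We prove that, on finite undirected graphs with Boolean features, a ReLU-GNN with rational weights can express the relativisation of a query if and only if the query is definable in Presburger modal logic $\Ks$, the logic of the \emph{truncated} ReLU. Hence $\Ks$ contains every logic that these networks capture, and no logic has exactly their expressive power. A corresponding characterisation holds for real weights, real features and all piecewise linear activations. For queries that depend only on the connected component of a node, both characterisations remain true in the presence of global readout.
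\end{abstract}

\section{Introduction}

A graph neural network (GNN) that thresholds its output defines a Boolean query on the nodes of a graph. A basic problem is to find the logic of these queries; see \cite{KL} for a survey. For sum aggregation, rational weights and the truncated ReLU, the answer is Presburger modal logic $\Ks$, whose formulas compare numbers of neighbours by linear inequalities \cite{BLT,Nunn}. For ReLU itself there are only partial answers. The \emph{first-order} queries of ReLU-GNNs are those of graded modal logic \cite{Barcelo2020}, and first-order logic with counting is an upper bound \cite{Grohe}. Nunn et al.\ ask how $\Ks$ should be extended to cover ReLU \cite{Nunn}; see also \cite[Section~5.5.1]{Notes}.

Some extension appears necessary, because ReLU-GNNs express more than $\Ks$ \cite{BLT}. The gap is conveniently described in $\Sigma\MPLang$, the language of GNNs with linear layers and activations from $\Sigma$ \cite{GSV,View}. Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche recently proved that ReLU remains stronger than the truncated ReLU even when linear layers are available \cite{Power}. Writing $\bool(L)$ for the Boolean queries of a language $L$, we thus have
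\[
\Ks\ \subsetneq\ \bool(\trelu\MPLang)\ \subsetneq\ \bool(\relu\MPLang).
\]

We show that no logic reaches into this gap. The only property of logics that we use is closure under \emph{relativisation}: whatever can be asked about a graph can also be asked about the subgraph induced by a unary predicate. This is one of the regularity axioms of abstract model theory \cite[Chapter~XIII]{EFT}. It holds for modal, graded modal, two-variable, first-order and fixed-point logics and for their usual counting extensions. For rational weights and every query $Q$ on graphs with Boolean features, we prove that
\[
\text{some ReLU-GNN expresses the relativisation of }Q
\quad\iff\quad
Q\text{ is definable in }\Ks .
\]
Nothing is assumed about $Q$; in particular, it need not be first-order. So $\Ks$ is the largest logic inside ReLU-GNNs, and no extension of $\Ks$ that is closed under relativisation can match them. In terms of networks, a ReLU-GNN whose decisions are unaffected by the nodes of one colour can be replaced by a truncated ReLU-GNN. We also prove a version for real weights, real features and arbitrary piecewise linear activations, and we show that global readout does not help to relativise queries that depend only on the connected component of a node.

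The statement is an analogue for GNNs of the Crane Beach property, which concerns the collapse of logics on word languages with a neutral letter \cite{Crane}. Other semantic restrictions on GNNs, such as preservation under embeddings, lead to fragments of graded modal logic \cite{WG}. From \cite{Power} we take the plan of a structural induction in which values are polynomials in a large parameter $N$ and activations saturate according to a leading coefficient; related arguments appear in \cite{RTG}. Those proofs analyse one graph family, designed for one query. Here every input graph gets its own family, and the leading signs are shown to be definable in the input graph. We do not treat mean or max aggregation, smooth activations, or queries that depend on other connected components.

\section{Preliminaries}\label{sec:prelim}

Fix a nonempty set $X\subseteq\R^d$ of feature vectors. All \emph{graphs} $G=(V,E,\gamma)$ are finite, simple and undirected, and carry a feature map $\gamma:V\to X$. The features are \emph{Boolean} if $X\subseteq\{0,1\}^d$. The set of neighbours of $v$ is $N_G(v)$. A \emph{walk} of length $k\ge0$ is a sequence $(v_0,\dots,v_k)$ in which consecutive nodes are adjacent. A \emph{query} $Q$ assigns a value $Q(G)(v)\in\{0,1\}$ to every node of every graph, invariantly under isomorphisms. It is \emph{componentwise} if $Q(G)(v)$ does not change when $G$ is replaced by the connected component of $v$.

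For a set $\Sigma$ of functions $\R\to\R$, the expressions of $\Sigma\MPLang$ are
\[
e\ \Coloneqq\ 1\ \mid\ P_i\ \mid\ ae\ \mid\ e+e\ \mid\ \dm e\ \mid\ \sigma(e)
\qquad(1\le i\le d,\ a\in\R,\ \sigma\in\Sigma).
\]
An expression has a real value $e(G)(v)$ at each node, written $e(v)$ when $G$ is understood. We put $P_i(v)=\gamma(v)_i$ and $(\dm e)(v)=\sum_{w\in N_G(v)}e(w)$; the other constructors act pointwise. Expressions \emph{with readout} may also use $\ro e$, where $(\ro e)(v)=\sum_{w\in V}e(w)$. The \emph{depth} of $e$ is the nesting depth of $\dm$, and $e$ is \emph{rational} if its coefficients $a$ are rational. The query $e_\B$ selects the nodes at which $e>0$, and we say that $e$ \emph{expresses} $e_\B$.

Let $\relu(z)=\max\{0,z\}$ and $\trelu(z)=\relu(z)-\relu(z-1)$, and let $\bool(z)$ be $1$ for $z>0$ and $0$ otherwise. A function $\sigma$ is \emph{eventually constant} if it has a constant value $C^\sigma_+$ near $+\infty$ and a constant value $C^\sigma_-$ near $-\infty$. From now on,
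\begin{center}
$\Sigma$ is a set of bounded, eventually constant functions containing $\trelu$ and $\bool$,
\end{center}
and $\Sigma^+\coloneqq\Sigma\cup\{\relu\}$. Every piecewise linear function with finitely many pieces, continuous or not, is a linear combination of the identity, $\relu$ and a bounded eventually constant function. Thus $\Sigma^+\MPLang$ covers all such activations for a suitable $\Sigma$.

The formulas of \emph{Presburger modal logic} $\Ks$, on graphs with Boolean features, are
\[
\varphi\ \Coloneqq\ \top\ \mid\ P_i\ \mid\ \neg\varphi\ \mid\ \varphi\wedge\varphi\ \mid\
a_1\#\varphi_1+\dots+a_k\#\varphi_k>a_0
\qquad(a_0,\dots,a_k\in\mathbb Z),
\]
where $\#\varphi$ is the number of neighbours that satisfy $\varphi$.

\begin{definition}[Relativisation]\label{def:rel}
A \emph{marked graph} $(G,U)$ is a graph with a set $U$ of marked nodes, which we treat as one more Boolean feature, also called $U$. We write $G[U]$ for the subgraph induced by $U$. A query $Q'$ on marked graphs \emph{relativises} $Q$ if
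\[
Q'(G,U)(v)=Q(G[U])(v)\qquad\text{for all }(G,U)\text{ and all }v\in U.
\]
An expression $e$ relativises $Q$ if $e_\B$ does. A \emph{logic} consists of a set $\mathcal L_d$ of queries over $X=\{0,1\}^d$ for each $d$, such that every query in $\mathcal L_d$ is relativised by one in $\mathcal L_{d+1}$.
\end{definition}

For example, $\Ks$ is a logic: replace each $\#\varphi$ by $\#(U\wedge\varphi)$. For real weights and features, the role of $\Ks$ is played by networks that aggregate only outputs of bounded activations.

\begin{definition}[Flat expressions]\label{def:flat}
The \emph{flat} $\Sigma$-expressions are
\[
t\ \Coloneqq\ 1\ \mid\ P_i\ \mid\ at\ \mid\ t+t\ \mid\ \sigma(t)\ \mid\ \dm\sigma(t)
\qquad(\sigma\in\Sigma).
\]
A \emph{bounded expression} is a linear combination of expressions $\sigma(t)$ with $t$ flat and $\sigma\in\Sigma$. A \emph{test} is an expression $\bool(t)$ with $t$ flat.
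\end{definition}

We identify expressions that agree on all graphs. Then $\top\coloneqq\bool(1)=1$ is a test, and $\dm b$ is flat whenever $b$ is bounded. Tests are closed under negation, conjunction and ``some neighbour satisfies'', by means of $\bool(1-\theta)$, $\bool(\theta+\theta'-1)$ and $\bool(\dm\theta)$.

\begin{lemma}\label{lem:bounded}
Let $\theta$ be a test, $b$ bounded and $t$ flat. Then
\[
\theta\cdot b\qquad\text{and}\qquad\relu(t+b)-\relu(t)
\]
can be written as bounded expressions, using only rational coefficients besides those of $\theta,b,t$.
\end{lemma}
\begin{proof}
Choose an integer $C\ge1$ with $|b|\le C$ on all graphs. Checking $\theta=0$ and $\theta=1$ gives
\[
\theta\cdot b=C\,\trelu(\theta-1+b/C)-C\,\trelu(\theta-1-b/C).
\]
The difference $\relu(t+b)-\relu(t)$ equals $b$ if $t\ge C$ and $0$ if $t\le-C$. It is therefore unchanged when $t$ is replaced by its truncation to $[-C,C]$, which is $\hat t\coloneqq2C\,\trelu\bigl(\frac{t+C}{2C}\bigr)-C$. As $\hat t$ and $\hat t+b$ are at most $2C$, the difference equals
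$2C\,\trelu\bigl(\frac{\hat t+b}{2C}\bigr)-2C\,\trelu\bigl(\frac{\hat t}{2C}\bigr)$.
\end{proof}

\section{The main theorem}

We begin with two easy observations. The first restates the known correspondence between $\Ks$ and the truncated ReLU \cite{BLT,Nunn}.

\begin{proposition}\label{prop:ksharp}
On graphs with Boolean features, the rational flat $\{\trelu,\bool\}$-expressions express exactly the queries definable in $\Ks$. Each of these expressions equals a rational $\relu\MPLang$ expression.
\end{proposition}
\begin{proof}
Every formula is a test, by the closure properties above. Conversely, write $[\varphi]$ for the truth value of $\varphi$. We claim that every rational flat $t$ is a rational linear combination of terms $[\varphi]$ and $\#\varphi$. If $t$ has this shape, then its values lie in $\frac1q\mathbb Z$ for some integer $q\ge1$. Moreover, $t>r$ is definable for each $r\in\Q$, by a case distinction on the terms $[\varphi]$. Now
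\[
\bool(t)=[t>0],\qquad \trelu(t)=\frac1q\sum_{j=0}^{q-1}[t>j/q],\qquad \dm[\varphi]=\#\varphi,
\]
so the claim follows by induction. Finally, $\bool(t)=\trelu(qt)$, and $\trelu$ is a difference of two ReLUs.
\end{proof}

\begin{proposition}\label{prop:easy}
If $t$ is flat, then $t_\B$ is componentwise and is relativised by a flat expression, with only rational coefficients besides those of $t$.
\end{proposition}
\begin{proof}
Every expression without readout is componentwise. Working from the inside out, replace each subexpression $\dm\sigma(t')$ by $\dm(U\cdot\sigma(t'))$. The result is flat by Lemma~\ref{lem:bounded}, since $U=\bool(U)$. By induction, its value at a marked node $v$ is $t(G[U])(v)$.
\end{proof}

Our main result says that ReLU can relativise nothing else.

\begin{theorem}[Main theorem]\label{thm:main}
For every query $Q$ on graphs with Boolean features, the following are equivalent.
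\begin{enumerate}
\item $Q$ is definable in $\Ks$.
\item $Q$ is relativised by a rational $\relu\MPLang$ expression.
\item $Q$ is componentwise and is relativised by a rational $\relu\MPLang$ expression with readout.
\end{enumerate}
\end{theorem}

The two propositions show that (1) implies (2) and (3). By Proposition~\ref{prop:ksharp}, the converses follow from the case $\F=\Q$, $\Sigma=\{\trelu,\bool\}$ of the next theorem.

\begin{theorem}[General form]\label{thm:general}
Let the feature set $X\subseteq\R^d$ be arbitrary, and let all coefficients range over a subfield $\F$ of $\R$. For every query $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ is expressed by a flat $\Sigma$-expression.
\item $Q$ is relativised by a $\Sigma^+\MPLang$ expression.
\item $Q$ is componentwise and is relativised by a $\Sigma^+\MPLang$ expression with readout.
\end{enumerate}
\end{theorem}

We draw four consequences.

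\begin{corollary}[The largest logic]\label{cor:largest}
All queries of a logic are expressible in rational $\relu\MPLang$ if and only if the logic is contained in $\Ks$.
\end{corollary}
\begin{proof}
If all its queries are expressible, then each satisfies (2) of Theorem~\ref{thm:main}. The converse is Proposition~\ref{prop:ksharp}.
\end{proof}

\begin{corollary}[No exact logic]\label{cor:nologic}
Let $P$ be a single Boolean feature. No $\Sigma^+\MPLang$ expression relativises the query $Q$ expressed by $\dm\dm(2P-1)$, even with real coefficients and readout. Hence the Boolean queries of $\relu\MPLang$ do not form a logic. This holds for rational and for real coefficients, with and without readout, and also for $\trelu\MPLang$.
\end{corollary}
\begin{proof}
As $Q$ is componentwise, it suffices to show that no flat expression expresses it. Take a path $w_1,v,w_2$, attach $n$ leaves to $w_1$ and $m$ leaves to $w_2$, and let $P=1$ exactly on the first $n$ leaves. Then $Q$ selects $v$ if and only if $n>m+2$.

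We claim that, for every flat $t$ and all sufficiently large $n,m$, the value of $t$ is an affine function of $n$ at $w_1$, an affine function of $m$ at $w_2$, and a constant at $v$ and on each of the two sets of leaves. If this holds for $t$, then $\sigma(t)$ is constant at all five places for large $n,m$, so the claim holds for $\sigma(t)$ and $\dm\sigma(t)$. The other cases of the induction are clear. Thus $t_\B$ differs from $Q$ at $v$ for some $n,m$.
\end{proof}

Call a feature vector $z\in X$ \emph{neutral} for $Q$ if deleting all nodes with feature $z$ never changes the answer at the remaining nodes. A query that speaks only about nodes of certain colours has a neutral colour as soon as one further colour is allowed in the input.

\begin{corollary}[Neutral colours]\label{cor:neutral}
Let $Q$ be a componentwise query on graphs with Boolean features, and let $z$ be neutral for $Q$. If $Q$ is expressible in rational $\relu\MPLang$, possibly with readout, then $Q$ agrees with a $\Ks$ formula at all nodes whose feature is not $z$.
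\end{corollary}
\begin{proof}
We may assume $X\ne\{z\}$. In an expression for $Q$, replace each $P_i$ by $\relu(P_i+U-1)+z_i(1-U)$. This gives the unmarked nodes the feature $z$, so the result relativises the restriction of $Q$ to graphs over $X\setminus\{z\}$. By Theorem~\ref{thm:main}, a formula defines this restriction. Restrict all its counts to nodes whose feature is not $z$.
\end{proof}

\begin{corollary}[Counting neighbours]\label{cor:count}
Consider graphs with $k+1$ one-hot encoded colours, and let $A\subseteq\N^k$. Let $Q_A$ select a node if $(n_1,\dots,n_k)\in A$, where $n_i$ is its number of neighbours of colour $i$. Then $Q_A$ is expressible in rational $\relu\MPLang$ with readout if and only if $A$ is defined by a Boolean combination of integer linear inequalities.
\end{corollary}
\begin{proof}
Such a combination is a $\Ks$ formula. Conversely, colour $k+1$ is neutral, so Corollary~\ref{cor:neutral} gives a formula for $Q_A$ at nodes of colour $1$. Evaluate it on the star with a centre of colour $1$ and $n_i$ leaves of colour $i$. By induction, the truth of each subformula at the centre, and at the leaves of each colour, is a Boolean combination of linear inequalities in $n_1,\dots,n_k$.
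\end{proof}

For instance, $n_1n_2>n_3$ is not expressible. Polynomial constraints of this kind can be checked using mean aggregation, on graphs with a suitably distinguished node \cite{SBL}.

\begin{remark}[GNN formulation]\label{rem:gnn}
By the correspondences of \cite{GSV,BLT}, Corollary~\ref{cor:neutral} says that a rational ReLU-GNN with a neutral colour is equivalent, on the other colours, to a truncated ReLU-GNN without linear layers. What ReLU lacks is a multiplicative gate. If products $U\cdot h$ are allowed, every expression is relativised by the substitution $\dm h\mapsto\dm(U\cdot h)$. In particular, Theorem~\ref{thm:general} fails once $z\mapsto z^2$ is added to $\Sigma^+$, because $4\,U\cdot h=(h+U)^2-(h-U)^2$.
\end{remark}

\paragraph{Proof strategy.}
Suppose that $e$ relativises $Q$. A marked and an unmarked node that have the same features and receive the same messages send messages that differ by a bounded amount. So $e$ can suppress the bounded messages of unmarked nodes, but not their unbounded ones. Given any graph $G$, we unravel it into a marked tree and surround it with very many unmarked imitations of its nodes. This does not change the answer of $e$.

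Two things need care. The graph is undirected, so the imitations reflect and amplify the messages of the marked nodes. Their contributions may also cancel, which would expose lower-order terms. We choose the multiplicities so that the number of imitations of a walk spells out, in its exponent, the tests satisfied along the walk. Then leading terms never cancel, and their signs are given by tests in $G$. It follows that each activation is either saturated, on a side determined by a test, or receives a flat argument. On the padded tree, $e$ therefore computes a test, and this test does not depend on $G$.

\section{The graph family}\label{sec:graphs}

Fix a $\Sigma^+\MPLang$ expression $e$ over marked graphs and an integer $D\ge1$ that is at least its depth. For the proof of Theorem~\ref{thm:general}, we may shrink $\Sigma$ and $\F$ so that $\Sigma$ is finite and $\F$ is countable. From here on, flat expressions, bounded expressions and tests have coefficients in $\F$ and do not mention $U$. There are countably many tests, and we fix an enumeration
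\[
\theta_1,\theta_2,\theta_3,\dots
\]
of all of them.

Let $G=(V,E,\gamma)$ be a graph, $v\in V$, and let $J,N\ge1$ be integers. Put $B\coloneqq2^{JD}$ and
\begin{equation}\label{eq:exponents}
a_i(w)\ \coloneqq\ DB+\sum_{j=1}^{J}\theta_j(G)(w)\,2^{(J-j)D+D-i}
\qquad(w\in V,\ 1\le i\le D).
\end{equation}
Then $DB\le a_i(w)<(D+1)B$.

We build a marked rooted tree $T=T_{J,N}(G,v)$, with levels $0,\dots,D$, together with a map $\pi$ from its nodes to $V$. A node $x$ \emph{lies over} $\pi x$ and has the feature $\gamma(\pi x)$. The root $\rho$ is marked and lies over $v$. For $1\le i\le D$, each node $x$ of level $i-1$ receives, for each $w\in N_G(\pi x)$,
\begin{itemize}
\item $N^{a_i(w)}$ unmarked children over $w$, and
\item one marked child over $w$, unless $x$ has a marked parent that lies over $w$.
\end{itemize}
The rule applies to marked and unmarked nodes $x$ alike. The map $\pi$ sends edges to edges, and hence walks to walks. Moreover,
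\begin{equation}\label{eq:cover}
\text{if $x$ has level less than $D$, then $\pi$ maps its marked neighbours bijectively to }N_G(\pi x).
\end{equation}

\begin{lemma}\label{lem:unravel}
If $e$ relativises $Q$, then $e_\B(T)(\rho)=Q(G)(v)$ for all $J$ and $N$.
\end{lemma}
\begin{proof}
Regard $T[U]$ and $G$ as marked graphs in which every node is marked. On such graphs $e$ expresses $Q$. By \eqref{eq:cover} and structural induction, $h(T[U])(x)=h(G)(\pi x)$ for every expression $h$ of depth $k\le D$ and every marked node $x$ of level at most $D-k$. Thus
\[
e_\B(T)(\rho)=Q(T[U])(\rho)=e_\B(T[U])(\rho)=e_\B(G)(v)=Q(G)(v).\qedhere
\]
\end{proof}

We say that a statement about $T_{J,N}(G,v)$ holds \emph{eventually} if there is a $J_0$ such that, for all $J\ge J_0$ and all $(G,v)$, it holds for all sufficiently large $N$. The threshold for $N$ may depend on $J$, $G$ and $v$. A finite conjunction of statements that hold eventually holds eventually. Flat expressions evaluated at $\pi x$ are always evaluated in $G$.

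\section{Evaluation of walk sums on the graph family}\label{sec:sums}

Let $0\le k\le D$. A \emph{walk function of order $k$} assigns a real number $c(\omega)$ to every walk $\omega$ of every graph, and vanishes on walks of length greater than $k$. We write $c(u)$ for its value on the walk $(u)$ of length $0$. Its \emph{sum} at a node $x$ of $T$ is
\[
S_c(x)\ \coloneqq\ \sum_{\xi\text{ a walk in $T$ starting at }x}c(\pi\xi).
\]
The walks $\xi$ may move up as well as down the tree.

\begin{definition}[Patterns]\label{def:pattern}
The \emph{$J$-pattern} of a walk $(w_0,\dots,w_\ell)$ consists of its length $\ell$ and the bit string
\[
\theta_1(w_0)\cdots\theta_1(w_\ell)\ \ \theta_2(w_0)\cdots\theta_2(w_\ell)\ \ \cdots\ \ \theta_J(w_0)\cdots\theta_J(w_\ell).
\]
We order $J$-patterns first by length and then lexicographically. A walk function $c$ is \emph{sign-definable} if, for some $J_0$, the sign of $c(\omega)$ depends only on the $J_0$-pattern of $\omega$, uniformly over all graphs. Here signs take values in $\{-1,0,1\}$.
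\end{definition}

The following lemma is the reason for the choice \eqref{eq:exponents}.

\begin{lemma}[Dominance]\label{lem:dom}
Let $c$ be a sign-definable walk function of order $k$. There are tests $\lambda^+,\lambda^-,\lambda^0$ with $\lambda^++\lambda^-+\lambda^0=1$ such that eventually, for all nodes $x$ of level at most $D-k$,
\[
\lambda^0(\pi x)=1\ \Longrightarrow\ S_c(x)=c(\pi x),
\qquad\quad
\lambda^\pm(\pi x)=1\ \Longrightarrow\ \pm S_c(x)\ge\sqrt N .
\]
\end{lemma}
\begin{proof}
Let $J_0$ witness that $c$ is sign-definable. For a node $u$ of a graph, consider the walks of positive length that start at $u$ and on which $c$ is nonzero. If there are none, put $\lambda^0(u)=1$. Otherwise take the greatest $J_0$-pattern among them, and put $\lambda^+(u)=1$ or $\lambda^-(u)=1$ according to the sign of $c$ on walks with this pattern. For each pattern, the property ``some walk starting at $u$ has this pattern'' is a test: it is built from $\theta_1,\dots,\theta_{J_0}$ by Boolean operations and ``some neighbour satisfies''. Only finitely many $J_0$-patterns have length at most $k$, so $\lambda^+,\lambda^-,\lambda^0$ are tests.

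Fix $J\ge J_0$ and $(G,v)$. Let $x$ have level $i\le D-k$, and put $u=\pi x$. If $\lambda^0(u)=1$, then only the walk of length $0$ contributes to $S_c(x)$, as required. Otherwise let $\ell\in\{1,\dots,k\}$ be the length of the greatest pattern, and let $\Omega$ be the set of walks of length $\ell$ in $G$ that start at $u$ and on which $c$ is nonzero. Walks in $T$ that are longer than $\ell$ contribute nothing to $S_c(x)$.

Call a step in $T$ \emph{heavy} if it leads to an unmarked child. At any node there are at most $|V|N^{(D+1)B}$ heavy steps and at most $|V|+1$ other steps. So the walks of length at most $\ell$ with fewer than $\ell$ heavy steps contribute $O(N^{(\ell-1)(D+1)B})$, with a constant that depends only on $c$, $G$ and $D$. Since $\ell\le D$, we have $(\ell-1)(D+1)B<\ell DB$.

The remaining walks consist of $\ell$ heavy steps. Exactly $N^{a(\omega)}$ of them lie over a given $\omega=(w_0,\dots,w_\ell)\in\Omega$, where
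\begin{equation}\label{eq:aomega}
a(\omega)=\sum_{r=1}^{\ell}a_{i+r}(w_r)
=\ell DB+\sum_{j=1}^{J}\sum_{r=1}^{\ell}\theta_j(w_r)\,2^{(J-j)D+D-i-r}.
\end{equation}
Hence
\begin{equation}\label{eq:leading}
S_c(x)=\sum_{\omega\in\Omega}c(\omega)\,N^{a(\omega)}+O\bigl(N^{\ell DB-1}\bigr).
\end{equation}

As $0\le D-i-r<D$, the powers of $2$ in \eqref{eq:aomega} strictly decrease along the lexicographic order of the pairs $(j,r)$. All walks in $\Omega$ have the same first node. So $a(\omega)$ orders them exactly as their $J$-patterns do. The bit string of the $J_0$-pattern is a prefix of that of the $J$-pattern. Therefore every $\omega\in\Omega$ that maximises $a(\omega)$ has the greatest $J_0$-pattern, and $c(\omega)$ has the sign recorded by $\lambda^\pm(u)$.

The polynomial in \eqref{eq:leading} thus has degree at least $\ell DB\ge1$ and a leading coefficient of that sign. It depends only on $(u,i)$, which ranges over a finite set. So $\pm S_c(x)\ge\sqrt N$ for all large $N$, uniformly in $x$.
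\end{proof}

\section{Walk forms}\label{sec:forms}

We now describe the walk functions that arise from expressions.

\begin{definition}[Walk terms]\label{def:terms}
A \emph{monomial} of length $\ell$ is a tuple $(\eta_0,\dots,\eta_\ell;t)$ of tests $\eta_r$ and a flat expression $t$. Its value on a walk $(w_0,\dots,w_\ell)$ is
\[
\eta_0(w_0)\cdots\eta_\ell(w_\ell)\cdot t(w_\ell),
\]
and it vanishes on walks of other lengths. A \emph{walk term of order $k$} is a finite sum of monomials of length at most $k$.
\end{definition}

We regard a flat expression $t$ as the walk term $(\top;t)$, so that $S_t(x)=t(\pi x)$. Walk terms are closed under linear combinations over $\F$ and under two further operations. For a test $\lambda$, we obtain $\lambda c$ by conjoining $\lambda$ to the first test of each monomial. We obtain $c^{\rightarrow}$, whose order is larger by one, by inserting $\top$ in front of each monomial. Then
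\begin{equation}\label{eq:ops}
S_{\lambda c}(x)=\lambda(\pi x)\,S_c(x),
\qquad
S_{c^{\rightarrow}}(x)=\sum_{y\in N_T(x)}S_c(y).
\end{equation}

\begin{lemma}\label{lem:terms}
Every walk term $c$ is sign-definable. Moreover, there are finitely many tests $\chi_I$ with $\sum_I\chi_I=1$, and flat expressions $t_I$, such that at every node $u$ of every graph
\begin{equation}\label{eq:pieces}
c(u)=\sum_I\chi_I(u)\,t_I(u).
\end{equation}
\end{lemma}
\begin{proof}
Number the monomials of $c$. For a set $I$ of them, let $t_I$ be the sum of their flat expressions. On a walk $\omega=(w_0,\dots,w_\ell)$ we have $c(\omega)=t_I(w_\ell)$, where $I$ is the set of monomials of length $\ell$ whose tests all hold along $\omega$. Choose $J_0$ so that $\theta_1,\dots,\theta_{J_0}$ include the tests of all monomials and all tests $\bool(t_I)$ and $\bool(-t_I)$. The $J_0$-pattern of $\omega$ then determines first $I$ and then the sign of $t_I(w_\ell)$. For \eqref{eq:pieces}, let $\chi_I$ say that $I$ is the set of monomials of length $0$ whose test holds.
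\end{proof}

\begin{definition}[Walk forms]\label{def:forms}
A \emph{walk form of order $k$} is a pair $(c,\delta)$ of a walk term $c$ of order $k$ and a bounded expression $\delta$. Its value at a node $x$ of $T$ is
\[
\langle c,\delta\rangle(x)\ \coloneqq\ S_c(x)+U(x)\,\delta(\pi x).
\]
An expression $h$ of depth $k\le D$ \emph{has} the walk form $(c,\delta)$ of order $k$ if eventually $h(T)(x)=\langle c,\delta\rangle(x)$ for all nodes $x$ of level at most $D-k$.
\end{definition}

Neither $c$ nor $\delta$ mentions $U$, so the marks appear explicitly only in the bounded summand. The sign of a walk form at the root is given by a test.

\begin{lemma}\label{lem:root}
For every walk form $(c,\delta)$ of order at most $D$ there is a test $\varphi$ such that, eventually, $\langle c,\delta\rangle(\rho)>0$ if and only if $\varphi(G)(v)=1$.
\end{lemma}
\begin{proof}
Apply Lemmas~\ref{lem:terms} and~\ref{lem:dom} to $c$. The root is marked and $\delta$ is bounded, so we may take
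\[
\varphi\ \coloneqq\ \lambda^+\vee\Bigl(\lambda^0\wedge\bigvee_I\bigl(\chi_I\wedge\bool(t_I+\delta)\bigr)\Bigr).\qedhere
\]
\end{proof}

Section~\ref{sec:normal} shows that every subexpression of $e$ has a walk form. We first deduce the theorem from this.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

\begin{proof}
By Proposition~\ref{prop:easy}, (1) implies (2) and (3).

Assume (2), and let $e$ relativise $Q$. By Lemma~\ref{lem:normal} below, $e$ has a walk form. Let $\varphi$ be the test that Lemma~\ref{lem:root} provides for this form. It is chosen independently of any graph. Given $(G,v)$, take first $J$ and then $N$ sufficiently large, and let $T=T_{J,N}(G,v)$. Lemma~\ref{lem:unravel} gives
\[
Q(G)(v)=e_\B(T)(\rho)=\varphi(G)(v).
\]
So the flat expression $\varphi$ expresses $Q$, which is (1).

That (3) implies (1) is Proposition~\ref{prop:readout} below.
\end{proof}

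\section{Every expression has a walk form}\label{sec:normal}

We treat activations separately, because this step is used again for readouts.

\begin{lemma}\label{lem:activation}
Let $(c,\delta)$ be a walk form of order $k$ and let $f\in\Sigma^+$. There is a walk form $(c',\delta')$ of order $k$ such that eventually
\[
f\bigl(\langle c,\delta\rangle(x)\bigr)=\langle c',\delta'\rangle(x)
\qquad\text{for all nodes $x$ of level at most }D-k.
\]
\end{lemma}
\begin{proof}
Take $\lambda^+,\lambda^-,\lambda^0$ from Lemma~\ref{lem:dom} and $\chi_I,t_I$ from \eqref{eq:pieces}. Let $|\delta|\le C$. Eventually, every node $x$ of level at most $D-k$ falls under one of two cases.
\begin{itemize}
\item If $\lambda^\pm$ holds at $\pi x$, then $\pm\langle c,\delta\rangle(x)\ge\sqrt N-C$. For large $N$, the argument of $f$ therefore lies in the corresponding tail of $f$.
\item If $\lambda^0\wedge\chi_I$ holds at $\pi x$, then the argument of $f$ is $t_I+U(x)\delta$, with $t_I$ and $\delta$ evaluated at $\pi x$. Since $U(x)\in\{0,1\}$, its image is
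\[
f(t_I)+U(x)\bigl(f(t_I+\delta)-f(t_I)\bigr).
\]
\end{itemize}
Put
\[
\delta_f\ \coloneqq\ \sum_I(\lambda^0\wedge\chi_I)\cdot\bigl(f(t_I+\delta)-f(t_I)\bigr).
\]
By Lemma~\ref{lem:bounded}, this is a bounded expression, both for $f\in\Sigma$ and for $f=\relu$.

\smallskip\noindent
\emph{Eventually constant activations.} For $f=\sigma\in\Sigma$, take
\[
c'\coloneqq\lambda^+\cdot C^\sigma_++\lambda^-\cdot C^\sigma_-+\sum_I(\lambda^0\wedge\chi_I)\cdot\sigma(t_I),
\qquad
\delta'\coloneqq\delta_\sigma .
\]
The constants $C^\sigma_\pm$ are the bounded expressions $\sigma(\pm m\cdot1)$ for a large integer $m$. So $c'$ is flat by Lemma~\ref{lem:bounded}, and we read it as a walk term.

\smallskip\noindent
\emph{ReLU.} This activation is the identity on its right tail and zero on its left tail, and $\relu(t_I)=\bool(t_I)\cdot t_I$. We therefore take
\[
c'\coloneqq\lambda^+c+\sum_I\bigl(\lambda^0\wedge\chi_I\wedge\bool(t_I);\,t_I\bigr),
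\qquad
\delta'\coloneqq\lambda^+\cdot\delta+\delta_{\relu}.
\]
Here $c'$ is a walk term of order $k$, and $\delta'$ is bounded.

\smallskip
For both kinds of activation, the required equality follows from \eqref{eq:ops} and the two cases above.
\end{proof}

\begin{lemma}\label{lem:normal}
Every subexpression $h$ of $e$ has a walk form.
\end{lemma}
\begin{proof}
We use induction on $h$.

\smallskip\noindent
\emph{Base cases.} The expressions $1$, $P_i$ and $U$ have the walk forms $(1,0)$, $(P_i,0)$ and $(0,1)$.

\smallskip\noindent
\emph{Linear cases.} The value $\langle c,\delta\rangle$ is linear in $(c,\delta)$. A form of order $k$ is also a form of any larger order, for which equality is required at fewer nodes.

\smallskip\noindent
\emph{Aggregation.} Let $h=\dm g$ have depth $k$, and let $g$ have the form $(c,\delta)$ of order $k-1$. If $x$ has level at most $D-k$, then all its neighbours have level at most $D-(k-1)$. So eventually, by \eqref{eq:ops} and \eqref{eq:cover},
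\[
h(T)(x)=\sum_{y\in N_T(x)}S_c(y)+\sum_{\substack{y\in N_T(x)\\ y\text{ marked}}}\delta(\pi y)
=S_{c^{\rightarrow}}(x)+(\dm\delta)(G)(\pi x).
\]
Because $\delta$ is bounded, $\dm\delta$ is flat. Thus $h$ has the walk form $(c^{\rightarrow}+\dm\delta,\,0)$.

\smallskip\noindent
\emph{Activation.} This is Lemma~\ref{lem:activation}.
\end{proof}

\begin{remark}[Effectivity]
For a rational $\relu\MPLang$ expression $e$ and a computable enumeration of the tests, every step in the construction of $\varphi$ is syntactic. The $\Ks$ formula in the implication from (2) to (1) of Theorem~\ref{thm:main} can therefore be computed from $e$. Satisfiability is decidable for $\Ks$ and undecidable for ReLU-GNNs on undirected graphs \cite{BLT}. Our translation makes it decidable, at marked nodes, for networks that are promised to relativise some query.
\end{remark}

\section{Global readout does not help}\label{sec:readout}

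Now let $e$ be an expression with readout that relativises a componentwise query $Q$. Choose $D$ and the enumeration of tests as in Section~\ref{sec:graphs}, and let $\ro g_1,\dots,\ro g_m$ be the readout subexpressions of $e$. We cannot evaluate $e$ on $T$ directly, since the readouts would see the leaves, where \eqref{eq:cover} fails. Instead, we replace the readouts by formal constants that are infinite or zero, and that are the same for all graphs.

A \emph{sign rule} is a map $s:\R^m\to\{-1,0,1\}$ for which there are linear forms $L_1,\dots,L_r$ such that $s(a)$ is the sign of the first nonzero number among $L_1(a),\dots,L_r(a)$, and is $0$ if there is none.

\begin{fact}\label{fact:compact}
The sign rules form a compact subset of the product space $\{-1,0,1\}^{\R^m}$.
\end{fact}
\begin{proof}
Every sign rule satisfies $s(\alpha a)=\sgn(\alpha)s(a)$ for $\alpha\in\R$, and $s(a+b)=\max\{s(a),s(b)\}$ whenever $s(a),s(b)\ge0$. Conversely, these conditions imply that $Z=s^{-1}(0)$ is a subspace and that $s$ makes $\R^m/Z$ a totally ordered real vector space. Every such space of finite dimension is isomorphic to some $\R^r$ with the lexicographic order \cite{HW}. So the conditions characterise sign rules. Each of them involves at most three values of $s$, so they define a closed set, which is compact by Tychonoff's theorem.
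\end{proof}

Given a sign rule $s$, we assign to the subexpressions $h$ of $e$ \emph{formal values} $h^s(H)(x)\in\R^m\times\R$ on each marked graph $H$. The expressions $1$, $P_i$ and $U$ have the formal value $(0,z)$, where $z$ is their usual value. The readout $\ro g_j$ has the constant value $(\mathbf e_j,0)$, where $\mathbf e_j$ is the $j$th unit vector. Linear combinations and $\dm$ act coordinatewise. The activations $\sigma\in\Sigma$ and $\relu$ act by
\[
\sigma(a,z)\coloneqq
\begin{cases}
(0,C^\sigma_+)&\text{if }s(a)=1,\\
(0,\sigma(z))&\text{if }s(a)=0,\\
(0,C^\sigma_-)&\text{if }s(a)=-1,
\end{cases}
\qquad
\relu(a,z)\coloneqq
\begin{cases}
(a,z)&\text{if }s(a)=1,\\
(0,\relu(z))&\text{if }s(a)=0,\\
(0,0)&\text{if }s(a)=-1.
\end{cases}
\]
If $e^s(H)(x)=(a,z)$, we say that $s$ \emph{accepts} $x$ when either $s(a)=1$, or $s(a)=0$ and $z>0$. We call $s$ \emph{correct on $H$} if the marked nodes that it accepts are exactly those selected by $Q$ in $H[U]$.

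\begin{lemma}\label{lem:rule}
Some sign rule is correct on all marked graphs.
\end{lemma}
\begin{proof}
Let $\mathcal S_H$ be the set of sign rules that are correct on $H$. The evaluation on $H$ consults only finitely many values of $s$, and any rule that shares these values produces the same evaluation. So $\mathcal S_H$ is closed. Both $Q$ and the formal values are componentwise, so $\mathcal S_{H\sqcup H'}=\mathcal S_H\cap\mathcal S_{H'}$ for disjoint unions. By Fact~\ref{fact:compact}, it remains to show that each $\mathcal S_H$ is nonempty.

Let $nH$ consist of $n$ disjoint copies of $H$. For each subexpression $h$ and each node $x$ of $H$, the value of $h$ at the copies of $x$ in $nH$ is, for all large $n$, a polynomial in $n$. This follows by induction, because a polynomial is either constant or tends to $\pm\infty$, and every activation is affine on both tails. The polynomial $\beta_j(n)$ for $\ro g_j$ is $n$ times a sum over the nodes of $H$, so its constant term is zero.

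Let $s(a)$ be the sign of the leading coefficient of $\sum_ja_j\beta_j$, and $0$ if this polynomial vanishes. This is a sign rule. If $s(a)=\pm1$, then $\sum_ja_j\beta_j(n)$ tends to $\pm\infty$. A second induction therefore shows that
\[
h^s(H)(x)=(a,z)\quad\Longrightarrow\quad h(nH)(x)=\sum_ja_j\beta_j(n)+z\quad\text{for all large }n.
\]
Thus $s$ accepts a marked node $x$ if and only if $e(nH)(x)>0$ for large $n$. Since $e$ relativises $Q$ and $Q$ is componentwise, this means that $Q(H[U])(x)=1$. So $s\in\mathcal S_H$.
\end{proof}

\begin{proposition}\label{prop:readout}
The query $Q$ is expressed by a test.
\end{proposition}
\begin{proof}
Fix $s$ as in Lemma~\ref{lem:rule}, with linear forms $L_1,\dots,L_r$. Readouts are constants in the formal evaluation, so the proof of Lemma~\ref{lem:unravel} applies to formal values. Hence $s$ accepts the root of $T_{J,N}(G,v)$ if and only if $Q(G)(v)=1$.

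Call a walk function $p$ with values in $\R^m$ \emph{simple} if, for some $J_0$, its value depends only on the $J_0$-pattern of the walk. Simple functions are closed under linear combinations and under the operations
\[
(\lambda p)(w_0,\dots,w_\ell)\coloneqq\lambda(w_0)\,p(w_0,\dots,w_\ell),
\qquad
p^{\rightarrow}(w_0,\dots,w_\ell)\coloneqq p(w_1,\dots,w_\ell),
\]
where $\lambda$ is a test and $p^{\rightarrow}$ vanishes on walks of length $0$. These operations satisfy \eqref{eq:ops}.

Let $p$ be simple of order $k$. Each $L_i\circ p$ is sign-definable, and $L_i(S_p(x))=S_{L_i\circ p}(x)$. By Lemma~\ref{lem:dom}, the sign of this number is eventually determined by finitely many tests at $\pi x$; in the case $\lambda^0$ we use that $p(\pi x)$ is determined by $\theta_1,\dots,\theta_{J_0}$. So there are tests $\mu^+,\mu^-,\mu^0$ with sum $1$ such that eventually, for all $x$ of level at most $D-k$, the value $s(S_p(x))$ is $1$, $-1$ or $0$ according to which of them holds at $\pi x$.

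We claim that each subexpression $h$ of depth $k$ has a simple function $p$ and a walk form $(c,\delta)$, both of order $k$, such that eventually
\[
h^s(T)(x)=\bigl(S_p(x),\ \langle c,\delta\rangle(x)\bigr)
\qquad\text{for all nodes $x$ of level at most }D-k.
\]

\smallskip\noindent
\emph{Base cases.} For $1$, $P_i$ and $U$, take $p=0$ and the forms of Lemma~\ref{lem:normal}. For $\ro g_j$, take the form $(0,0)$, and let $p$ be $\mathbf e_j$ on walks of length $0$ and zero on all others.

\smallskip\noindent
\emph{Linear cases and aggregation.} Treat $(c,\delta)$ as in Lemma~\ref{lem:normal}. Take the corresponding linear combination of the functions $p$, or $p^{\rightarrow}$, respectively.

\smallskip\noindent
\emph{Activation.} Let $h=f(g)$, where $g$ is described by $(p,c,\delta)$. Take the tests $\mu^+,\mu^-,\mu^0$ for $p$, and the form $(c',\delta')$ that Lemma~\ref{lem:activation} gives for $f$ and $(c,\delta)$. By the definition of formal values, $h$ is described by
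\[
\begin{aligned}
&\bigl(0,\ \ \mu^+\cdot C^\sigma_++\mu^-\cdot C^\sigma_-+\mu^0c',\ \ \mu^0\cdot\delta'\bigr)
&&\text{if }f=\sigma\in\Sigma,\\
&\bigl(\mu^+p,\ \ \mu^+c+\mu^0c',\ \ \mu^+\cdot\delta+\mu^0\cdot\delta'\bigr)
&&\text{if }f=\relu .
\end{aligned}
\]
This proves the claim.

Finally, let $(p,c,\delta)$ describe $e$. Take $\mu^+$ and $\mu^0$ for $p$, and take $\varphi$ from Lemma~\ref{lem:root}. Eventually, $s$ accepts the root if and only if the test $\mu^+\vee(\mu^0\wedge\varphi)$ holds at $v$ in $G$. This test therefore expresses $Q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{View}
Pablo Barcel\'o, Floris Geerts, Matthias Lanzinger, Klara Pakhomenko, and Jan Van~den Bussche.
\newblock A logical view of GNN-style computation and the role of activation functions.
\newblock \emph{Proc. ACM Manag. Data}, 4(2), 2026.

\bibitem{Power}
Pablo Barcel\'o, Floris Geerts, Matthias Lanzinger, Klara Pakhomenko, and Jan Van~den Bussche.
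\newblock The Boolean power of ReLU.
\newblock arXiv:2608.12617, 2026.

\bibitem{Barcelo2020}
Pablo Barcel\'o, Egor~V. Kostylev, Mika\"el Monet, Jorge P\'erez, Juan~L. Reutter, and Juan~Pablo Silva.
\newblock The logical expressiveness of graph neural networks.
\newblock In \emph{International Conference on Learning Representations}, 2020.

\bibitem{Crane}
David A.~Mix Barrington, Neil Immerman, Clemens Lautemann, Nicole Schweikardt, and Denis Th\'erien.
\newblock First-order expressibility of languages with neutral letters or: The Crane Beach conjecture.
\newblock \emph{J. Comput. Syst. Sci.}, 70(2):101--127, 2005.

\bibitem{BLT}
Michael Benedikt, Chia-Hsuan Lu, and Tony Tan.
\newblock Decidability of graph neural networks via logical characterizations.
\newblock \emph{ACM Trans. Comput. Logic}, 27(2), 2026.

\bibitem{EFT}
Heinz-Dieter Ebbinghaus, J\"org Flum, and Wolfgang Thomas.
\newblock \emph{Mathematical Logic}.
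\newblock Springer, second edition, 1994.

\bibitem{GSV}
Floris Geerts, Jasper Steegmans, and Jan Van~den Bussche.
\newblock On the expressive power of message-passing neural networks as global feature map transformers.
\newblock In \emph{Foundations of Information and Knowledge Systems}, pages 20--34. Springer, 2022.

\bibitem{Grohe}
Martin Grohe.
\newblock The descriptive complexity of graph neural networks.
\newblock \emph{TheoretiCS}, 3, 2024.

\bibitem{HW}
Melvin Hausner and James~G. Wendel.
\newblock Ordered vector spaces.
\newblock \emph{Proc. Amer. Math. Soc.}, 3:977--982, 1952.

\bibitem{KL}
Antti Kuusisto and Carsten Lutz.
\newblock Where modal logic meets machine learning: Graph neural networks.
\newblock arXiv:2612.02011, 2026.

\bibitem{Nunn}
Pierre Nunn, Marco S\"alzer, Fran\c{c}ois Schwarzentruber, and Nicolas Troquard.
\newblock A logic for reasoning about aggregate-combine graph neural networks.
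\newblock In \emph{International Joint Conference on Artificial Intelligence}, 2024. arXiv:2405.00205.

\bibitem{RTG}
Eran Rosenbluth, Jan T\"onshoff, and Martin Grohe.
\newblock Some might say all you need is sum.
\newblock In \emph{International Joint Conference on Artificial Intelligence}, 2023.

\bibitem{SBL}
Marco S\"alzer, Pascal Bergstr\"a{\ss}er, and Anthony~W. Lin.
\newblock The polynomial counting capabilities of message passing neural networks.
\newblock arXiv:2605.10393, 2026.

\bibitem{Notes}
Fran\c{c}ois Schwarzentruber.
\newblock Lecture notes on verifying graph neural networks.
\newblock arXiv:2510.11617, 2025.

\bibitem{WG}
Przemys{\l}aw~Andrzej Wa{\l}\k{e}ga and Bernardo Cuenca~Grau.
\newblock Structural preservation and the logical expressiveness of graph neural networks.
\newblock arXiv:2606.17882, 2026.

\end{thebibliography}

\end{document}
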